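# Generative Plug and Play Beyond Two Equal Steps: Critical Exponents for Schedules of Proximal Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Plug-and-Play (GPnP) draws approximate posterior samples by alternating two proximal generators that share a parameter $\gamma$. Its modular form invites variations, such as a third model, a separate parameter for each model, or a symmetrized order of calls. The Gibbs sampling argument behind GPnP does not cover these variations.

We classify all periodic schedules of two or more exact proximal generators by the regularity they need as $\gamma\to0$. We consider Hölder energies on $\mathbb R^d$ of at most linear growth whose target satisfies a Poincaré inequality. The stationary distribution converges to the target for all such $s$-Hölder energies if and only if $s>s_*$, where $s_*$ is $0$, $1/3$ or $1/2$. Only GPnP has $s_*=0$, and an explicit finite test separates the other two cases. At a positive critical exponent, a uniformly small perturbation of smooth energies can make the sampler converge, along a sequence of values of $\gamma$, to a prescribed smooth reweighting of its target.

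**Keywords:** Plug and Play, proximal generators, split Gibbs sampling, Hölder regularity

## 1. Introduction

Imaging problems often involve several models that are built separately. Plug-and-Play [1] combines two of them, a forward model and a prior, through their proximal maps. Consensus equilibrium [2] extends this to any number of agents with any weights.

Bouman and Buzzard [3] introduced GPnP, in which proximal maps are replaced by random proximal generators. With two generators and a common parameter, they showed that the chain is reversible and found its stationary distribution. The same chain is known as the split Gibbs sampler [4], and a proximal generator is the restricted Gaussian oracle of [5]. Known results include mixing and bias bounds [6, 7], guarantees under annealing [8], and bias removal for linear Gaussian models [9]. Gibbs samplers with many factors keep a separate copy of the unknown for each factor [6, 10]. These results rest on a joint distribution that has the generators as its conditionals.

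In this paper, we ask what happens when proximal generators are applied to a single variable in some other periodic pattern. For smooth energies, every pattern samples a weighted product of the models in the small-parameter limit. Is anything lost by leaving the original pattern?

Our main result is that tolerance of rough energies is lost, and we determine exactly how much. For energies of at most linear growth and targets with a Poincaré inequality, GPnP works at every positive Hölder exponent. Every other schedule has critical exponent $1/3$ or $1/2$. In particular, no periodic order and no choice of step ratios brings three agents below $1/3$. We know of no earlier classification of this kind.

A deterministic relative is the theorem of Baillon, Combettes and Cominetti [11] that cycles of three or more projections have no variational characterization. Our proofs borrow (a) the diffusion form of a proximal generator, as used in [7]; (b) the observation that time-periodic potentials can drive a current [12, 13]; and (c) correctors from periodic homogenization [14]. The exponent $1/3$ comes from a cubic flux, as it does in Onsager's problem [15]. The exponent $1/2$ corresponds to the usual restriction in numerical work on distributional drifts [16]. The main new step shows that the cubic current cannot be cancelled by any schedule other than GPnP.

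## 2. Multi-Agent GPnP Theory

Let $u_1,\dots,u_K:\mathbb R^d\to\mathbb R$ be energy functions, one for each of $K\ge2$ agents.

### 2.1. Schedules of Proximal Generators

The proximal generator $F_l(v;\gamma)$ returns a fresh sample from the density proportional to
$$\exp\Big\{-u_l(x)-\frac{\|x-v\|^2}{2\gamma^2}\Big\}.$$
A *schedule* is a list $(\ell_1,a_1),\dots,(\ell_n,a_n)$ of agents $\ell_j$ and numbers $a_j>0$ in which every agent appears. By rescaling $\gamma$, we assume $\sum_j a_j=2$. One *sweep* performs the calls
$$X\leftarrow F_{\ell_j}(X;\sqrt{a_j}\,\gamma),\qquad j=1,\dots,n.$$
We say that the schedule *is GPnP* if $K=2$, the agents alternate cyclically, and all $a_j$ are equal.

The sweep has a positive transition density, so it has at most one stationary distribution, which we denote by $\pi_\gamma$. The *weight* of agent $l$ and the *target* are
$$A_l=\sum_{1\le j\le n,\ \ell_j=l}a_j,\qquad p\propto e^{-U},\quad U=\sum_lA_lu_l .$$
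Giving agent $l$ the energy $u_l/A_l$ makes the target proportional to $\exp\{-\sum_l u_l\}$, so the weights are no restriction.

For $0<s\le1$, define
$$[u]_s=\sup_{x\ne x'}\frac{|u(x)-u(x')|}{\max(|x-x'|^s,\,|x-x'|)} .$$
The energies are *$s$-admissible* if each $[u_l]_s$ is finite, $e^{-U}$ is integrable, and $p$ satisfies a Poincaré inequality $\operatorname{Var}_p h\le C_P\int|\nabla h|^2p$. Such an inequality survives bounded perturbations of $U$, and it holds for every log-concave density [17].

A schedule is *$s$-consistent* if, for all $s$-admissible energies, $\pi_\gamma$ exists for small $\gamma$ and converges to $p$ in total variation as $\gamma\to0$.

### 2.2. Critical Exponents from Schedules

Extend the schedule periodically to $j\in\mathbb Z$, and set $t_0=0$ and $t_j=t_{j-1}+a_j$. For agents $l\ne l'$, define
$$R_{ll'}(\lambda)=\sum_{\substack{1\le j\le n\\ \ell_j=l'}}\ \sum_{\substack{j-n<i<j\\ \ell_i=l}}a_j\,(1-e^{-2a_i\lambda})\,e^{-\lambda(t_j-t_i)} .\tag{1}$$
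This measures how strongly agent $l'$ acts on a ripple that agent $l$ has left in the density. The schedule is *reciprocal* if $R_{ll'}\equiv R_{l'l}$ for all $l\neq l'$. Since (1) is a finite sum of exponentials, this can be checked by comparing coefficients.

The theorems below are proved in the appendix.

**Theorem 1.** *Let $d\ge1$ and $0<s\le1$. A schedule is $s$-consistent if and only if $s>s_*$, where*
$$s_*=\begin{cases}0&\text{if the schedule is GPnP,}\\ 1/3&\text{if it is reciprocal and is not GPnP,}\\ 1/2&\text{if it is not reciprocal.}\end{cases}$$

## 3. Sampling from the Target

Both directions of Theorem 1 have stronger forms.

### 3.1. Above the Critical Exponent

**Theorem 2.** *Let the energies be $s$-admissible. In each case below, $\pi_\gamma$ exists for all small $\gamma$ and satisfies the stated bound, with $C$ independent of $\gamma$.*

*(a) If $s>1/2$, then $\|\pi_\gamma-p\|_{TV}\le C\gamma^{2s-1}$.*

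*(b) If $s>1/3$, and either the schedule is reciprocal or all energies but one are Lipschitz, then*
$$\|\pi_\gamma-p\|_{TV}\le C\big(\gamma^s+\gamma^{3s-1}\log(1/\gamma)\big).$$

*(c) If the schedule is GPnP, then $\|\pi_\gamma-p\|_{TV}\le C\gamma^s$.*

Part (c) follows directly from [3].

The exponents have a simple interpretation. An energy varies by about $\gamma^s$ over the length of one step. A current of order $m$ in this variation moves the sample by $\gamma^{1+ms}$ per sweep, while the intended drift moves it by $\gamma^2$. The two balance at $s=1/m$, and reciprocity removes the current of order two.

### 3.2. At the Critical Exponent

We call a function *smooth* if its derivatives of every positive order exist and are bounded.

**Theorem 3.** *Suppose that $m=2$ and the schedule is not reciprocal, or that $m=3$ and the schedule is not GPnP. Let $u_1,\dots,u_K$ be smooth and $1$-admissible, let $\Phi\in C_c^\infty(\mathbb R^d)$, and let $\varepsilon>0$.*

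*Then there are compactly supported $(1/m)$-Hölder functions $\eta_l$ with $\|\eta_l\|_\infty\le\varepsilon$, and a sequence $\gamma_k\to0$, with the following property. For the energies $u_l+\eta_l$, with target $p$, the distributions $\pi_{\gamma_k}$ exist and*
$$\pi_{\gamma_k}\to \frac{p\,e^{-\Phi}}{\int p\,e^{-\Phi}}\quad\text{in total variation.}$$
*For $m=2$, at most two of the $\eta_l$ are nonzero. For $m=3$, at most one is nonzero, and it can be assigned to any agent with $A_l<1$ if there is one.*

The perturbation changes the target by a factor of at most $e^{4\varepsilon}$. Yet a suitable $\Phi$ puts the limit at total variation distance as close to $1$ as we like from that target.

## 4. Special Schedules

### 4.1. Cyclic Schedules

Suppose that each agent is called once, and let $i=j-1$. Then
$$R_{\ell_i\ell_j}=a_j(1-e^{-2a_i\lambda})e^{-a_j\lambda},\qquad R_{\ell_j\ell_i}=a_i(1-e^{-2a_j\lambda})e^{-(2-a_j)\lambda}.$$
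Letting $\lambda\to\infty$ shows that equality forces $a_i=a_j=1$. So adding a third agent, or giving two agents slightly different parameters, moves the critical exponent from $0$ to $1/2$.

### 4.2. Symmetric Schedules

Suppose that all $a_j$ are equal and the periodic sequence of agents is invariant under a reflection. At every lag, the pairs $(l,l')$ and $(l',l)$ then occur equally often, so the schedule is reciprocal.

Symmetry alone is not enough. The Strang schedule $(1,\frac12),(2,1),(1,\frac12)$ has $R_{12}\sim e^{-\lambda}$ and $R_{21}\sim\frac12e^{-\lambda/2}$ as $\lambda\to\infty$. Table 1 collects these examples.

| Order of agents | Ratios of the $a_j$ | $s_*$ |
|---|---|---|
| 1, 2 | equal | 0 |
| 1, 1, 2, 2 | equal | 1/3 |
| 1, 2, 3, 3, 2, 1 | equal | 1/3 |
| 1, 2 | unequal | 1/2 |
| 1, 2, 1 | 1 : 2 : 1 | 1/2 |
| 1, 2, …, $K$ with $K\ge3$ | any | 1/2 |

**Table 1.** Critical exponents of some schedules.

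## 5. Conclusion

Among periodic schedules, GPnP is the only one that is consistent for all admissible Hölder energies. Every other schedule has critical exponent $1/3$ or $1/2$, according to whether it is reciprocal.

These results concern exact generators, and their constants may depend on the dimension. The growth assumption covers a quadratic data term only after it is made linear outside a large ball. We have not treated denoiser approximations or random schedules.

## A. Proofs

Throughout, $\gamma\le1/2$. We work in the variable $y=x/\gamma$ and write $\tilde u_l(y)=u_l(\gamma y)$. Constants are independent of $\gamma$, $t$ and $y$.

Let $G_r=e^{r\Delta/2}$. We write Fourier symbols as functions of $\lambda=|\xi|^2/2$, so $G_r$ has symbol $e^{-r\lambda}$. The divergence of a matrix is taken row by row, and $\operatorname{div}\operatorname{div}\Omega=0$ when $\Omega$ is antisymmetric. For a field $E_t(y)$ of period $2$ in $t$, set
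$$\bar E=\frac12\int_0^2E_t\,dt,\qquad \|E\|_*=\Big(\int_0^2\|E_t\|_\infty^{2+s}dt\Big)^{1/(2+s)} .$$

### A.1. Diffusion Form and Stability

For $t_{j-1}<t<t_j$, define
$$\ell(t)=\ell_j,\qquad r(t)=t_j-t,\qquad V_t=-\log G_{r(t)}e^{-\tilde u_{\ell(t)}},\qquad b_t=\nabla V_t .$$
With $f=e^{-\tilde u_{\ell_j}}$, the formula
$$\rho_t=(G_{t_j-t}f)\;G_{t-t_{j-1}}\big(\rho_{t_{j-1}}/G_{a_j}f\big)\tag{2}$$
interpolates between the input and output densities of call $j$. Its factors solve the backward and forward heat equations, so
$$\partial_t\rho=\operatorname{div}\big(\tfrac12\nabla\rho+\rho b\big).\tag{3}$$

Put $\delta=\gamma^s$ and $\beta_t=\nabla G_{r(t)}\tilde u_{\ell(t)}$. For a standard Gaussian vector $Z$, let $D=\tilde u_{\ell(t)}(y+\sqrt rZ)-\tilde u_{\ell(t)}(y)$, where $r=r(t)$. Then $|D|\le C\delta r^{s/2}(1+|Z|)$, and
$$b_t=-r^{-1/2}\,\frac{\mathbb E[Ze^{-D}]}{\mathbb E[e^{-D}]},\qquad \beta_t=r^{-1/2}\,\mathbb E[ZD].$$
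Expanding the exponential and using $(2+s)(1-s)<2$ gives
$$|V_t-\tilde u_{\ell(t)}|\le C\delta,\qquad \|b\|_*+\|\beta\|_*\le C\delta,\qquad \|b-\beta\|_*\le C\delta^2.\tag{4}$$
By the same formula, if $b'$ is the drift after a function $\eta$ with $[\eta]_s\le1$ is added to an energy, then
$$\|b'-b\|_*\le C[\eta]_s.\tag{5}$$

Let $P$ be the kernel of one sweep. For a positive probability density $q$, define
$$\mathcal D(u,\gamma,q)=\sup_{N\ge0}\big\|(qP^N)/q-1\big\|_{L^2(q)} .$$

**Lemma 1.** *If $\mathcal D$ is finite, then $\pi_\gamma$ exists and $\|\pi_\gamma-q\|_{TV}\le\mathcal D$. For fixed $\gamma$, $\mathcal D$ is lower semicontinuous under uniform convergence of the energies and of $\log q$.*

*Proof.* The Cesàro averages of $(qP^N)/q$ have a weak limit point $h$ in $L^2(q)$, with $\|h-1\|_{L^2(q)}\le\mathcal D$. Testing against bounded functions shows that $hq$ is a stationary probability density.

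Under uniform convergence, the ratios of the transition densities tend uniformly to $1$. So each term of the supremum converges, which gives the second claim. ∎

We call $\mu_t$ an *$\epsilon$-solution near $q$* if it has period $2$ in $t$ and
$$\partial_t\mu=\operatorname{div}\big(\tfrac12\nabla\mu+\mu b+qE\big),\qquad |\mu/q-1|\le\epsilon,\qquad\|E\|_*\le\epsilon\gamma.\tag{6}$$
We also require that $\mu$ be continuous and piecewise $C^1$ in $t$, and that $\mu/q$ and $E$ be bounded together with each spatial derivative. These last bounds need not be uniform in $\gamma$, and they hold in every construction below.

**Lemma 2.** *Let the energies and $\log q$ be smooth, and let $q$ have Poincaré constant at most $C_P$ in the variable $x$. There are $\epsilon_0,C>0$, depending only on $C_P$, such that $\mathcal D\le C\epsilon$ whenever an $\epsilon$-solution near $q$ exists with $\epsilon\le\epsilon_0$.*

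*Proof.* The mass of $\mu_t$ is constant, and we may normalize it to $1$ at the cost of a constant factor in $\epsilon$. Start (2) from $\rho_0=q$, and put $h=\rho/\mu$ and $e=qE/\mu$. By (2), $h$ and its spatial derivatives are bounded on bounded time intervals, which justifies integration by parts.

For $X(t)=\int(h-1)^2\mu$, equations (3) and (6) give
$$X'=-\int|\nabla h|^2\mu+2\int h\,\nabla h\cdot e\,\mu\le-\frac12\int|\nabla h|^2\mu+2\|e_t\|_\infty^2(1+X).$$
In the variable $y$, the Poincaré constant of $\mu_t$ is $O(\gamma^{-2})$. Hence
$$X'\le-c\gamma^2X+2\|e_t\|^2_\infty(1+X).$$
Also $\int_0^2\|e_t\|_\infty^2dt\le C\epsilon^2\gamma^2$. For small $\epsilon$, Gronwall's inequality gives
$$X(2N+2)\le e^{-c\gamma^2}X(2N)+C\epsilon^2\gamma^2.$$
Since $X(0)\le C\epsilon^2$, we get $X(2N)\le C\epsilon^2$ for all $N$. The claim follows because $\mu_0/q=1+O(\epsilon)$. ∎

### A.2. Convergence

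Let $\Gamma_\tau$, for $0\le\tau\le2$, be the convolution with symbol
$$\frac{e^{-\tau\lambda}-e^{-2\lambda}}{1-e^{-2\lambda}}=e^{-\tau\lambda}+\frac{e^{-\tau\lambda}-1}{e^{2\lambda}-1},\tag{7}$$
and define
$$(\mathcal KE)_t=\int_0^2\operatorname{div}\Gamma_\tau(E_{t-\tau}-\bar E)\,d\tau .$$

**Lemma 3.** *The function $k=\mathcal KE$ solves $\partial_tk=\operatorname{div}(\frac12\nabla k+E-\bar E)$. If $q>0$, $|\nabla\log q|\le C\delta$ and $\delta$ is small, then*
$$|\mathcal KE|\le C\|E\|_*,\qquad |\mathcal K(qE)-q\,\mathcal KE|\le C\delta q\|E\|_* .$$

*Proof.* We have $\Gamma_0=I$ and $\Gamma_2=0$, and $\partial_\tau\Gamma_\tau-\frac12\Delta\Gamma_\tau$ does not depend on $\tau$. Since $E-\bar E$ has zero time mean, differentiation gives the equation.

The last term of (7) is holomorphic near the tube $|\operatorname{Im}\xi|\le1$ and has Gaussian decay there, uniformly in $\tau$. So its kernel and the gradient of its kernel are $O(e^{-|z|})$. It follows that
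$$\int|\nabla\Gamma_\tau(z)|\,e^{|z|/2}dz\le C\tau^{-1/2}.$$
Also $|q(y-z)/q(y)-1|\le C\delta e^{|z|/2}$. Both bounds now follow from Hölder's inequality in $\tau$, since $2+s>2$. ∎

The following symbols will be used twice:
$$w_{l,j}(\lambda)=\frac1{1-e^{-2\lambda}}\sum_{j-n<i\le j,\ \ell_i=l}(1-e^{-2a_i\lambda})\,e^{-\lambda(t_j-t_i)}.\tag{8}$$
They form the periodic solution of
$$w_{l,j}=e^{-a_j\lambda}w_{l,j-1}+\mathbf 1_{\ell_j=l}\,(1-e^{-2a_j\lambda}).\tag{9}$$
They satisfy $w_{l,j}(0)=A_l$ and, for $l\ne l'$,
$$\sum_{1\le j\le n,\ \ell_j=l'}a_je^{-a_j\lambda}w_{l,j-1}=\frac{R_{ll'}}{1-e^{-2\lambda}}.\tag{10}$$

**Lemma 4.** *Let the energies be smooth. Suppose that the schedule is reciprocal, or that only one energy is nonzero. Then $B=\overline{(\mathcal K\beta)\beta}$ equals $\operatorname{div}T$ for a matrix field with $|T|\le C\delta^2$. The constant depends on the energies only through the $[u_l]_s$.*

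*Proof.* Write $B\simeq B'$ if $B-B'$ is the divergence of an $O(\delta^2)$ matrix field.

*Step 1: the symbol of $\mathcal K\beta$.* Let $\nu_l(t)=\mathbf 1_{\ell(t)=l}\,e^{-r(t)\lambda}$. Then $(\mathcal K\beta)_t$ is a sum of convolutions applied to the $\tilde u_l$. By Lemma 3, their symbols $\kappa_l(t)$ are periodic and solve
$$\partial_t\kappa_l=-\lambda\kappa_l-2\lambda(\nu_l-\bar\nu_l).$$
Solving this with (9) gives, during call $j$,
$$\kappa_l(t)=2\bar\nu_l-e^{-\lambda(t-t_{j-1})}w_{l,j-1}-\mathbf 1_{\ell_j=l}\big(e^{-\lambda(t_j-t)}-e^{-\lambda(t-t_{j-1}+a_j)}\big).\tag{11}$$
Each ratio $(1-e^{-2a_i\lambda})/(1-e^{-2\lambda})$ is $1$ plus a Schwartz function of $\xi$. So $\kappa_l(t)$ is the symbol of an even signed measure whose absolute moments are bounded uniformly in $t$. Its total mass is $A_l-A_l=0$.

*Step 2: moving the Gaussian.* Let $k=(\mathcal K\beta)_t$, and let $g$ be a partial derivative of $\tilde u_{\ell(t)}$. Then
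$$\frac d{d\tau}\big[G_\tau k\;G_{r-\tau}g\big]=\frac12\operatorname{div}\big[G_{r-\tau}g\,\nabla G_\tau k-G_\tau k\,\nabla G_{r-\tau}g\big].$$
For $\tau\le2$ we have
$$|G_\tau k|\le C\delta,\quad|\nabla G_\tau k|\le C\delta\tau^{-1/2},\quad|G_\tau g|\le C\delta\tau^{(s-1)/2},\quad|\nabla G_\tau g|\le C\delta\tau^{s/2-1}.$$
Integrating over $0<\tau<r=r(t)$ gives $k\beta_t\simeq(G_rk)\nabla\tilde u_{\ell(t)}$, uniformly in $t$. Therefore
$$2B\simeq\sum_{l,l'}(M_{ll'}*\tilde u_l)\,\nabla\tilde u_{l'},\tag{12}$$
where $M_{ll'}$ has symbol $\int_0^2\nu_{l'}\kappa_l\,dt$.

Each $M=M_{ll'}$ is even and has integral zero. Moreover $\int(1+|z|)^3(|M|+|\nabla M|)\,dz<\infty$, because differentiating the Gaussian factor costs $r(t)^{-1/2}$, which is integrable. For $l\ne l'$, (10) and (11) show that the symbol of $M_{ll'}$ is
$$4\bar\nu_l\bar\nu_{l'}-\frac{R_{ll'}}{1-e^{-2\lambda}}.$$
So reciprocity gives $M_{ll'}=M_{l'l}$.

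*Step 3: symmetric terms are divergences.* Let $u$ be one of the $\tilde u_l$ or a sum of two of them. Put $Q_z(y)=(u(y+z)-u(y))^2$, which is at most $C\delta^2(1+|z|)^2$. We have
$$\nabla_zQ_z-\nabla_yQ_z=2\big(u(y+z)-u(y)\big)\nabla u(y).$$
Multiplying by $M(z)$ and integrating gives
$$2(M*u)\nabla u=-\int Q_z\nabla M(z)\,dz-\nabla\int Q_zM(z)\,dz .$$
The last term is $\simeq0$. Since $\nabla M$ is odd and $Q_{-z}(y)=Q_z(y-z)$, the first integral equals
$$\frac12\int\big(Q_z(y)-Q_z(y-z)\big)\nabla M\,dz=\frac12\operatorname{div}\int\!\!\int_0^1Q_z(y-\tau z)\,\nabla M(z)z^{T}d\tau\,dz\simeq0 .$$
Thus $(M*u)\nabla u\simeq0$. By polarization, $(M*\tilde u_l)\nabla\tilde u_{l'}+(M*\tilde u_{l'})\nabla\tilde u_l\simeq0$. Under either hypothesis, (12) is a sum of terms of these two kinds. ∎

*Proof of Theorem 2.* For (c), the Gibbs argument of [3, Theorem 1] shows that $\pi_\gamma$ is proportional to $e^{-\tilde u_{\ell_n}}G_{a_1}e^{-\tilde u_{\ell_1}}$. This function is $e^{-U}(1+O(\delta))$ uniformly, which proves (c).

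For (a) and (b), we may assume that the energies are smooth. Indeed, mollifications converge uniformly and do not increase $[u_l]_s$, so the constants below are uniform over them. Lemma 1 then passes the bounds on $\mathcal D$ to the limit.

Let $q\propto\exp\{-\int_0^2V_t\,dt\}$. By (4),
$$q/p=1+O(\delta),\qquad \tfrac12\nabla q=-q\bar b,\qquad|\nabla\log q|\le C\delta .$$
Set $\mu^{(1)}=\mathcal K(qb)=O(q\delta)$. By Lemma 3, $\mu=q+\mu^{(1)}$ satisfies the equation in (6) with $qE=-\mu^{(1)}b$. So $\|E\|_*\le C\delta^2$, and $\mu$ is an $O(\gamma^{2s-1})$-solution near $q$. Lemmas 1 and 2 give (a).

For (b), first suppose that the schedule is reciprocal. Set $\mu^{(2)}=\mathcal K(\mu^{(1)}b)=O(q\delta^2)$. For any time-independent $\mu^{(3)}$, the function $\mu=q+\mu^{(1)}+\mu^{(2)}+\mu^{(3)}$ satisfies the equation in (6) with
$$qE=-\overline{\mu^{(1)}b}-\tfrac12\nabla\mu^{(3)}-(\mu^{(2)}+\mu^{(3)})b.\tag{13}$$
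By Lemma 3 and (4), $\overline{\mu^{(1)}b}=qB+O(q\delta^3)$ and $|B|\le C\delta^2$.

Let $\Psi=\int_0^{\gamma^{-2}}G_rB\,dr$. Lemma 4 gives $|\nabla G_rB|\le C\delta^2\min(r^{-1/2},r^{-1})$ and $|G_{\gamma^{-2}}B|\le C\gamma\delta^2$. Hence
$$|\nabla\Psi|\le C\delta^2\log(1/\gamma),\qquad B=-\tfrac12\Delta\Psi+O(\delta^3).$$
Write $\Delta\Psi=\nabla\operatorname{div}\Psi+\operatorname{div}\Omega$, where $\Omega_{ik}=\partial_k\Psi_i-\partial_i\Psi_k$, and choose $\mu^{(3)}=q\operatorname{div}\Psi$. Then
$$qB+\tfrac12\nabla\mu^{(3)}=-\tfrac12\operatorname{div}(q\Omega)+O\big(q\delta^3\log(1/\gamma)\big).$$
The first term on the right is divergence free, so it can be dropped from (13). This leaves $\|E\|_*\le C\delta^3\log(1/\gamma)$, while $\mu/q=1+O(\delta)$. Lemmas 1 and 2 give the bound.

If instead all energies but one are Lipschitz, those energies contribute $O(\gamma)$ to $\beta$. Omitting them from $B$ changes it by $O(\gamma\delta)$, and Lemma 4 applies to what remains. This adds $O(\gamma\delta)$ to $E$ and $O(\delta)$ to the final bound. ∎

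### A.3. Currents in Periodic Energies

In this subsection $y\in\mathbb R$ and $e^{-\tilde u_l}=1+\phi_l$, where the $\phi_l$ are small trigonometric polynomials with a common period. Brackets $\langle\cdot\rangle$ denote the mean in $y$.

When all $\phi_l$ vanish, the sweep is $G_2$, and $I-G_2$ is invertible on periodic $C^k$ functions of mean zero. By the implicit function theorem, (3) has a unique solution of mean $1$ that is periodic in $y$ and $t$. It is smooth in $y$ and analytic in the coefficients of the $\phi_l$, which may be complex.

Define the *velocity* $\mathcal V=-\int_0^2\langle\rho_tb_t\rangle\,dt$. By (2) and the self-adjointness of $G_r$,
$$\mathcal V=\sum_{j=1}^na_j\big\langle\psi_j\,\partial_yG_{a_j}\phi_{\ell_j}\big\rangle,\qquad\psi_j=\frac{\rho_{t_{j-1}}}{1+G_{a_j}\phi_{\ell_j}},\qquad\rho_{t_j}=(1+\phi_{\ell_j})G_{a_j}\psi_j.\tag{14}$$
Linearizing the last two equations gives (9). So, to first order, a Fourier mode of $\phi_l$ appears in $\rho_{t_j}$ multiplied by $w_{l,j}$.

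**Lemma 5.** *Under the hypothesis of Theorem 3 on $m$ and the schedule, there are real trigonometric polynomials $\phi_l(y;c)$, linear in $c\in\mathbb R^m$, and a number $\Lambda\ne0$, such that*
$$\mathcal V(c)=\Lambda\,c_1\cdots c_m+O(|c|^{m+1}).$$
*The agents with $\phi_l\ne0$ can be chosen as in Theorem 3.*

*Proof.* Let $m=2$. Choose $l,l'$ and $\xi>0$ with $R_{ll'}(\lambda)\ne R_{l'l}(\lambda)$. Take $\phi_l=c_1\cos\xi y$ and $\phi_{l'}=c_2\sin\xi y$, and let the others vanish. Then (10) and (14) give
$$\mathcal V=\frac{\xi\,(R_{ll'}-R_{l'l})}{2(1-e^{-2\lambda})}\,c_1c_2+O(|c|^3).$$

Now let $m=3$, and suppose that only $\phi_l$ is nonzero. The terms of order one and two in (14) vanish, because the first-order part of $\psi_j$ is an even Fourier multiplier applied to $\phi_l$. Below, sums over $j$ run over the calls of agent $l$ in one sweep.

*Step 1: the cubic term.* Take $\phi_l=\sum_{i=1}^3\epsilon_ie^{\mathrm i\xi_iy}$, with nonzero rational $\xi_i$ that sum to zero. Put $\lambda_i=\xi_i^2/2$, and define
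$$g_j(\lambda)=w_{l,j-1}(\lambda)-e^{-a_j\lambda},\qquad h_j(\lambda)=\frac1{1-e^{-2\lambda}}\sum_{j<j'\le j+n,\ \ell_{j'}=l}a_{j'}e^{-\lambda(t_{j'}-t_j)} .$$
At call $j$, write $r_i=e^{-a_j\lambda_i}$. The coefficient of $\epsilon_ie^{\mathrm i\xi_iy}$ in $\psi_j$ is $g_j(\lambda_i)$.

Let $(i,i',i'')$ be a permutation of $(1,2,3)$, and let $Q$ be the coefficient of $\epsilon_i\epsilon_{i'}e^{-\mathrm i\xi_{i''}y}$ in $\rho_{t_{j-1}}$. By (14), the corresponding coefficient in $\psi_j$ is
$$Q-g_j(\lambda_i)r_{i'}-g_j(\lambda_{i'})r_i ,$$
and it enters $\mathcal V$ with the factor $\mathrm i\xi_{i''}a_jr_{i''}$. The corresponding coefficient in $\rho_{t_j}$ is
$$r_{i''}Q+g_j(\lambda_i)(r_i-r_{i'}r_{i''})+g_j(\lambda_{i'})(r_{i'}-r_ir_{i''}).$$
The last two terms are created at call $j$ and then decay at rate $\lambda_{i''}$. Summed over all later calls, they enter $\mathcal V$ with the factor $\mathrm i\xi_{i''}h_j(\lambda_{i''})$. So the coefficient of $\epsilon_1\epsilon_2\epsilon_3$ in $\mathcal V$ is $\mathrm i\Theta_l$, where
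$$\Theta_l=\sum_j\sum_{(i,i',i'')}\xi_{i''}\,g_j(\lambda_i)\Big[h_j(\lambda_{i''})(r_i-r_{i'}r_{i''})-a_jr_{i'}r_{i''}\Big].\tag{15}$$
This formula defines an odd meromorphic function of $(\xi_1,\xi_3)\in\mathbb C^2$.

Suppose that $\Theta_l\not\equiv0$. By avoiding finitely many lines, we can choose a rational point where $\Theta_l\ne0$, the $|\xi_i|$ are distinct and nonzero, and the only triples of the $\pm\xi_i$ that sum to zero are $\pm(\xi_1,\xi_2,\xi_3)$, up to order. Then
$$\phi_l=c_1\cos\xi_1y+c_2\cos\xi_2y+c_3\sin\xi_3y$$
has velocity $\frac14\Theta_l\,c_1c_2c_3+O(|c|^4)$. It remains to find an agent with $\Theta_l\not\equiv0$.

*Step 2: a residue.* Suppose that $\Theta_l\equiv0$. Fix $\omega\in\mathrm i\pi\mathbb Z\setminus\{0\}$, and define
$$S_g=\sum_j(1-e^{-2a_j\omega})e^{\omega t_j},\qquad S_h=\sum_ja_je^{-\omega t_j}.$$
Since $e^{2\omega}=1$, as $\lambda\to\omega$ we have
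$$(1-e^{-2\lambda})g_j(\lambda)\to e^{-\omega t_{j-1}}S_g,\qquad(1-e^{-2\lambda})h_j(\lambda)\to e^{\omega t_j}S_h .$$
Multiply (15) by $1-e^{-2\lambda_1}$ and set $\xi_1=\sqrt{2\omega}$, keeping $\xi_3$ small and nonzero. Only the permutations with $i=1$ or $i''=1$ remain.

Now let $\xi_3\to0$. Then $\xi_2\to-\xi_1$, and
$$1-e^{-2\lambda_2}\sim2\xi_1\xi_3,\qquad r_1-r_2r_3\sim a_jr_1\xi_1\xi_3,\qquad r_2-r_1r_3\sim-a_jr_1\xi_1\xi_3,$$
$$h_j(\lambda_3)\sim A_l/\xi_3^2,\qquad g_j(\lambda_3)\to A_l-1,\qquad r_3-r_1r_2\to1-e^{-2a_j\omega}.$$
Using $e^{-\omega t_{j-1}}r_1=e^{-\omega t_j}$ and summing over $j$, the four permutations have the following limits.

| $(i,i',i'')$ | Limit |
|---|---|
| $(1,3,2)$ | $(1-A_l/2)\,\xi_1S_gS_h$ |
| $(1,2,3)$ | $A_l\,\xi_1S_gS_h$ |
| $(2,3,1)$ | $-(A_l/2)\,\xi_1S_gS_h$ |
| $(3,2,1)$ | $(A_l-1)\,\xi_1S_gS_h$ |

Their sum is $A_l\xi_1S_gS_h$. Hence $S_gS_h=0$ for every such $\omega$.

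*Step 3: a covering argument.* Let $\chi(\tau)$ be the number of intervals $(t_i-2a_i,\,t_i]$, with $i\in\mathbb Z$ and $\ell_i=l$, that contain $\tau$. It is left continuous, with period $2$ and mean $A_l$. For $H(\tau)=\sum_ja_j\chi(t_j+\tau)$, Step 2 gives
$$\int_0^2H(\tau)e^{\omega\tau}d\tau=S_gS_h/\omega=0 .$$
So all nonconstant Fourier coefficients of $H$ vanish. By left continuity, $H$ equals its mean $A_l^2$ everywhere. Each $t_j$ lies in its own interval, so
$$A_l^2=H(0)=\sum_ja_j\chi(t_j)\ge A_l .$$
Thus $A_l\ge1$, with equality only if $\chi(t_j)=1$ for every call of agent $l$. In particular, every agent with $A_l<1$ has $\Theta_l\not\equiv0$.

Finally, suppose that $\Theta_l\equiv0$ for every agent. The weights sum to $2$, so $K=2$ and equality holds for both agents. Since $t_j$ lies in the interval of call $j+1$, consecutive calls must belong to different agents. Calls $j$ and $j+2$ therefore belong to the same agent, so $t_j\le t_{j+2}-2a_{j+2}$. This says that $a_{j+2}\le a_{j+1}$ for all $j$. By periodicity all $a_j$ are equal, and the schedule is GPnP. ∎

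### A.4. Prescribing the Limit

From here on $\delta=\gamma^{1/m}$, and we use $s=1/4$ in $\|\cdot\|_*$ and (5). Take $\phi_l$ and $\Lambda$ from Lemma 5, and let $\theta\in C_c^\infty$ equal $1$ on the support of $\Phi$. For $i=1,\dots,d$, define
$$c^i(x)=\delta\big(\theta(x),\dots,\theta(x),-\partial_i\Phi(x)/\Lambda\big)\in\mathbb R^m,$$
$$\zeta_l(x,y)=-\sum_{i=1}^d\log\big(1+\phi_l(y_i;c^i(x))\big),\qquad\eta_l^\gamma(x)=\zeta_l(x,x/\gamma).$$
For small $\gamma$, the function $\eta^\gamma_l$ is smooth, is supported in $\operatorname{supp}\theta$, and satisfies
$$|\eta_l^\gamma|\le C\gamma^{1/m},\qquad|\nabla\eta_l^\gamma|\le C\gamma^{1/m-1}.\tag{16}$$

**Lemma 6.** *Let the $u_l$ be smooth and $1$-admissible, and let $q\propto e^{-U-\Phi}$. For the energies $u_l+\eta_l^\gamma$ at parameter $\gamma$, there is an $O(\delta)$-solution near $q$.*

*Proof.* In this proof, gradients of $u_l$, $U$ and $\Phi$ are taken in $x$.

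Freeze $x$ and consider the periodic energies $\zeta_l(x,\cdot)$, with drift $b^0_t(x,y)$. The coordinates evolve independently, so the product $\varrho_t(x,y)$ of the solutions from Section A.3 satisfies
$$\partial_t\varrho=\operatorname{div}_yJ,\qquad J=\tfrac12\nabla_y\varrho+\varrho b^0+\gamma\nabla u_{\ell(t)}(x).$$
The last term of $J$ does not depend on $y$ and does not affect this equation. By Lemma 5, $\mathcal V(c^i)=-\gamma\partial_i\Phi+O(\gamma\delta)$. Hence
$$\overline{\langle J\rangle}=\tfrac\gamma2\nabla(U+\Phi)+O(\gamma\delta).$$

Define the time-periodic field
$$Y_t=\nabla_y\Delta_y^{-1}(\varrho_t-1)+\int_0^t\big(\langle J_\tau\rangle-\overline{\langle J\rangle}\big)d\tau .$$
The field $F=J-\partial_tY-\overline{\langle J\rangle}$ has zero mean and zero divergence in $y$. So $F=\operatorname{div}_y\Omega$ with $\Omega_{ik}=\Delta_y^{-1}(\partial_kF_i-\partial_iF_k)$. By analyticity in $c$, the functions $\varrho-1$, $b^0$, $Y$, $\Omega$ and each of their derivatives in $x$ and $y$ are $O(\delta)$.

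Now set $x=\gamma y$, so that $\nabla=\nabla_y+\gamma\nabla_x$. The true drift $b_t(y)$ is the average of the gradient of the rescaled energy at $y+z$, under a Gaussian in $z$ tilted by that energy. With $l=\ell(t)$, the energy and its gradient there are
$$u_l(x)+\zeta_l(x,y+z)+O(\gamma|z|),\qquad\gamma\nabla u_l(x)+\nabla_y\zeta_l(x,y+z)+O\big(\gamma\delta(1+|z|)\big).$$
Since $\nabla_y\zeta_l=O(\delta)$, it follows that $b=b^0+\gamma\nabla u_{\ell(t)}+O(\gamma\delta)$.

Let $\mu=q+\operatorname{div}(qY)$. Then $\mu/q-\varrho$ and its gradient are $O(\gamma\delta)$. Therefore
$$\tfrac12\nabla\mu+\mu b=q\Big(J-\tfrac\gamma2\nabla(U+\Phi)+O(\gamma\delta)\Big)=q\,\partial_tY+\operatorname{div}(q\Omega)+O(q\gamma\delta).$$
We have $\partial_t\mu=\operatorname{div}(q\,\partial_tY)$ and $\operatorname{div}\operatorname{div}(q\Omega)=0$. So (6) holds with $E=O(\gamma\delta)$ and $\mu/q=1+O(\delta)$. ∎

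*Proof of Theorem 3.* We choose $\gamma_1,\gamma_2,\dots$ inductively. Write $u^k=u+\eta^{\gamma_1}+\dots+\eta^{\gamma_k}$ and $U^k=\sum_lA_lu_l^k$, and let $q_k\propto\exp\{-U^{k-1}-\Phi\}$. Take $\gamma_k$ so small that:

1. $\|\eta_l^{\gamma_k}\|_\infty\le2^{-k}\varepsilon$ for all $l$, and $\gamma_k\le\gamma_{k-1}/2$ if $k>1$.
2. The energies $u^k$ at parameter $\gamma_k$ have a $2^{-k}$-solution near $q_k$.
3. For each $k'<k$, passing from $u^{k-1}$ to $u^k$ changes the drift at parameter $\gamma_{k'}$ by at most $2^{-k}\gamma_{k'}$ in $\|\cdot\|_*$.

The first condition can be met by (16), and the second by Lemma 6 applied to $u^{k-1}$. The third can be met by (5), because (16) gives $[\eta^\gamma_l]_{1/4}\to0$.

Let $\eta_l=\sum_k\eta_l^{\gamma_k}$. It has compact support and $\|\eta_l\|_\infty\le\varepsilon$. By (16) and the geometric decay of $\gamma_k$,
$$|\eta_l(x+z)-\eta_l(x)|\le C\sum_k\gamma_k^{1/m}\min(1,|z|/\gamma_k)\le C|z|^{1/m}.$$

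By the third condition, the solution from stage $k$ remains a $(3\cdot2^{-k})$-solution near $q_k$ at parameter $\gamma_k$ for all later energies $u^{k''}$, $k''\ge k$. The Poincaré constants of the $q_k$ are uniformly bounded, since $|U^k-U^0|\le2\varepsilon$. For large $k$, Lemma 2 therefore gives
$$\mathcal D(u^{k''},\gamma_k,q_k)\le C2^{-k},$$
with $C$ independent of $k$ and $k''$. Let $k''\to\infty$. By Lemma 1, the energies $u+\eta$ have a stationary distribution $\pi_{\gamma_k}$ with $\|\pi_{\gamma_k}-q_k\|_{TV}\le C2^{-k}$.

Finally, $U^k$ converges uniformly, so $q_k$ converges in total variation to the normalization of $pe^{-\Phi}$. Discarding finitely many $\gamma_k$ from the sequence completes the proof. ∎

*Proof of Theorem 1.* If $s>s_*$, consistency follows from Theorem 2.

If $0<s\le s_*=1/m$, apply Theorem 3 with $u_l(x)=\sqrt{1+|x|^2}$ and any $\Phi\not\equiv0$. These energies are smooth and have a log-concave target. The perturbed energies are $(1/m)$-admissible, hence $s$-admissible, and $\pi_{\gamma_k}$ converges to a distribution other than their target. ∎

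## References

[1] S. V. Venkatakrishnan, C. A. Bouman and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *IEEE GlobalSIP*, 2013.

[2] G. T. Buzzard, S. H. Chan, S. Sreehari and C. A. Bouman, "Plug-and-play unplugged: Optimization-free reconstruction using consensus equilibrium," *SIAM J. Imaging Sci.*, 2018.

[3] C. A. Bouman and G. T. Buzzard, "Generative plug and play: Posterior sampling for inverse problems," arXiv:2306.07233, 2023.

[4] M. Vono, N. Dobigeon and P. Chainais, "Split-and-augmented Gibbs sampler: Application to large-scale inference problems," *IEEE Trans. Signal Process.*, 2019.

[5] Y. T. Lee, R. Shen and K. Tian, "Structured logconcave sampling with a restricted Gaussian oracle," *COLT*, 2021.

[6] M. Vono, D. Paulin and A. Doucet, "Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting," *J. Mach. Learn. Res.*, 2022.

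[7] Y. Chen, S. Chewi, A. Salim and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," *COLT*, 2022.

[8] X. Xu and Y. Chi, "Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction," *NeurIPS*, 2024.

[9] W. Wang, J. Weare and A. R. Dinner, "Composing diffusion priors with explicit physical context via generative Gibbs sampling," arXiv:2605.10642, 2026.

[10] L. J. Rendell, A. M. Johansen, A. Lee and N. Whiteley, "Global consensus Monte Carlo," *J. Comput. Graph. Statist.*, 2021.

[11] J.-B. Baillon, P. L. Combettes and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *J. Funct. Anal.*, 2012.

[12] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, 2002.

[13] K. M. Jansons and G. D. Lythe, "Stochastic Stokes drift," *Phys. Rev. Lett.*, 1998.

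[14] A. Bensoussan, J.-L. Lions and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*, North-Holland, 1978.

[15] P. Constantin, W. E and E. S. Titi, "Onsager's conjecture on the energy conservation for solutions of Euler's equation," *Comm. Math. Phys.*, 1994.

[16] L. M. Chaparro Jáquez, E. Issoglio and J. Palczewski, "Convergence rate of numerical scheme for SDEs with a distributional drift in Besov space," arXiv:2309.11396, 2023.

[17] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, 1999.
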